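# Validity of the Stokes Model in Flow Optimal Control Problems with $H^1$-Norm State Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state constraint $\|y\|_{1,\Omega}\le d$ bounds the Reynolds number of every admissible flow. We ask whether it therefore justifies the Stokes equations in a velocity tracking problem. We treat distributed control with zero reference control, unit viscosity and no-slip walls, in rectangular or smooth domains of dimension two or three. Let the regularization parameter be $\alpha=1$ and let $d$ be small. Over targets of $L^2$-norm at most $R$, where $R\ge Cd$, the worst $H^1$-distance between the Stokes and Navier–Stokes optimal states is of exact order $d\min\{1,d^{5/6}R^{1/6}\}$. The Navier–Stokes problem is uniquely solvable for targets of norm at most $cd^{-5}$, but has two global solutions for some target of norm at most $Cd^{-5}$. Both effects come from the wall shear stress. We also determine the dependence on $\alpha$, which extends the results to any $d$ when $\alpha$ is small enough. Finally, on the square, for fixed $\alpha$ and small $d$, the $Q_N-Q_{N-2}$ spectral approximation of the Navier–Stokes problem is uniquely solvable for every target if $N\le c/d$, and inherits the nonuniqueness if $N\ge C/d$.

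**AMS subject classifications:** 49K20, 49M41, 65N35, 76D55

**Key words:** Optimal control, state constraint, Stokes approximation, wall shear stress, spectral method.

## 1. Introduction

In many flow control applications the velocity and its derivatives must be kept moderate, which leads to state constraints. Pointwise constraints are studied in [9, 10], and an $L^2$-norm constraint in [12]. Chen and Huang [6] consider Stokes flow under the constraint $\|y\|_{1,\Omega}\le d$, and derive a priori and a posteriori error estimates for a Legendre–Galerkin method.

This constraint has a feature which is not used in [6]: it bounds the Reynolds number. When $d$ is small, the Stokes and Navier–Stokes responses to any admissible control differ by $O(d^2)$ in $H^1$, whatever the target is. One may then expect that the two *optimal* flows also differ by $O(d^2)$, and that the nonlinear problem is uniquely solvable, as the linear one is. Polyak's convexity principle for small balls [18] points the same way. We show that both expectations are false, and find out by how much.

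Optimality conditions for Navier–Stokes control are classical; see [1, 11], and see [11] also for generic uniqueness. For steady flows, sufficiency of these conditions is proved under smallness assumptions in [16]. For semilinear equations, [2] shows that a stationary point with a small co-state is a global minimizer, and [17] constructs targets with two minimizers. In [7], Klee's theorem on Chebyshev sets [14] gives nonuniqueness for general non-affine problems, provided both the target and the reference control may be varied. To our knowledge, neither the error of the Stokes model nor the threshold for uniqueness under an $H^1$-norm constraint has been studied.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a rectangle, a rectangular box, or a bounded smooth domain. We take zero reference control and unit viscosity. For the regularization parameter $\alpha>0$ and a bound $R$ on the $L^2$-norm of the target, put
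$$
\ell=\min\{1,\alpha^{1/4}\},\qquad \epsilon=d\,\ell^{2-n/2},\qquad R_0=d\,\ell\max\{1,\alpha\},\qquad \omega(R)=\epsilon\,(1+R/R_0)^{1/6}. \tag{1.1}
$$
Here $\epsilon$ is the Reynolds number at the length scale $\ell$. Suppose that $\epsilon$ is small, which holds for small $d$, and also for any $d$ once $\alpha$ is small. We prove the following.

* For $R\ge CR_0$, the worst $H^1$-distance between the two optimal states is of exact order $d\min\{1,\omega(R)\}$.
* Uniqueness for the Navier–Stokes problem is first lost at targets whose norm is of exact order $R_0\epsilon^{-6}$. This equals $d^{-5}\alpha^{-(11-3n)/4}$ for $\alpha\le1$, and $\alpha d^{-5}$ for $\alpha\ge1$.

The reason is that the convection term acts on the cost through a wall integral, and the $H^1$-norm does not control the wall shear stress.

Throughout, $c$ and $C$ are positive constants depending only on $\Omega$, and in Section 4 also on $\alpha$. The upper estimate and uniqueness are derived in Section 2. Section 3 shows that both are sharp. The spectral approximation is analyzed in Section 4.

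## 2. A priori error estimates

In this section we rescale the control problems, state their optimality conditions, and estimate the distance between their solutions. Given $y_0\in L^2(\Omega)^n$, we consider problem (NCP):
$$
\begin{aligned}
&\min_{\|y\|_{1,\Omega}\le d}\ \tfrac12\|y-y_0\|_{0,\Omega}^2+\tfrac\alpha2\|u\|_{0,\Omega}^2,\\
&-\Delta y+(y\cdot\nabla)y+\nabla r=u,\quad \nabla\cdot y=0\ \text{ in }\Omega,\quad y=0\ \text{ on }\partial\Omega .
\end{aligned}\tag{2.1}
$$
The minimum is taken over pairs $(y,u)$, and *solution* means global minimizer. Deleting $(y\cdot\nabla)y$ gives the uniquely solvable problem (OCP) of [6], with $u_0=0$.

Replace $y,y_0,u$ by $\ell y(\ell x)$, $\ell y_0(\ell x)$, $\ell^3u(\ell x)$. The state equations keep their form on $D=\Omega/\ell$. Let $\Gamma=\partial D$, with outward normal $\nu$. We write $\|\cdot\|$, $\|\cdot\|_s$ and $|\cdot|_\Gamma$ for the norms of $L^2(D)$, $H^s(D)$ and $L^2(\Gamma)$. Let $H$ and $V$ be the closures in $L^2$ and $H^1$ of the solenoidal test fields. Let $P$ be the orthogonal projection onto $H$, and let $A=-P\Delta$ be the Stokes operator. Its domain is $X=V\cap H^2$ (see [8, 13, 19]). Set
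$$
B(v,w)=(v\cdot\nabla)w,\qquad S(v,w)=B(v,w)+B(w,v),\qquad F(y)=Ay+PB(y,y).
$$

A weak solution $y$ with an $L^2$ force belongs to $X$. Indeed, the Oseen problem with transport velocity $y$ has a unique weak solution, and its Galerkin approximations in the eigenbasis of $A$ are bounded in $H^2$. The smallest control producing $y$ is $u=F(y)$. With $\sigma=\min\{1,1/\alpha\}$ and $g=\sigma Py_0$, problem (NCP) becomes
$$
\min_{y\in K}\ \Psi(y)-(g,y),\qquad \Psi(y)=\tfrac\sigma2\|y\|^2+\tfrac12\|F(y)\|^2,\qquad K=\{y\in X:\|y\|_*\le\epsilon\}, \tag{2.2}
$$
where $\|y\|_*^2=\|\nabla y\|^2+\ell^2\|y\|^2$. For (OCP), $\Psi$ is replaced by $\Psi_S(y)=\frac\sigma2\|y\|^2+\frac12\|Ay\|^2$. In the original variables, $\|y\|_*/\epsilon$ is $\|y\|_{1,\Omega}/d$. Also $\|g\|/\epsilon$ is at most $\|y_0\|_{0,\Omega}/R_0$, with equality if $y_0\in H$.

The following inequalities hold on $D$ uniformly in $\ell$ and $\sigma$. The domains satisfy a uniform cone condition, and the trace inequality scales from $\Omega$, so
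$$
\|w\|_{L^6}\le C\|w\|_1,\qquad \|w\|_{L^\infty}\le C\|w\|_2,\qquad \|w\|_{L^p}^2+|w|_\Gamma^2\le C\|w\|\|w\|_1\quad(2\le p\le3). \tag{2.3}
$$
Scaling the $H^2$ estimate, and noting that $\sigma=1$ or $\ell=1$, we get
$$
\|\nabla^2h\|\le C\|Ah\|,\qquad \|h\|_2^2\le C(\sigma\|h\|^2+\|Ah\|^2),\qquad h\in X. \tag{2.4}
$$
For $w\in H_0^1(D)^n$ we have $w-Pw=\nabla\pi$, where $\Delta\pi=\nabla\cdot w$ and $\partial_\nu\pi=0$. This Neumann problem is $W^{2,p}$-regular for $1<p<\infty$; on a box this follows by even reflection. Since $W^{1,2n/(n+1)}$ has traces in $L^2$, scaling gives
$$
\|Pw\|_1\le C\|w\|_1,\qquad |Pw|_\Gamma\le C\|\nabla\cdot w\|_{L^{2n/(n+1)}}. \tag{2.5}
$$

Let $q=16$ if $n=2$ and $q=6$ if $n=3$, and define
$$
m(y)=\|\nabla y\|+\|y\|_{L^q},\qquad W(y)=(\|\nabla y\|\,\|\nabla y\|_1)^{1/2}.
$$
For $y\in V$, the Gagliardo–Nirenberg inequalities give
$$
\|y\|_{L^{16}}\le C\|y\|^{1/8}\|\nabla y\|^{7/8}\quad(n=2),\qquad \|y\|_{L^6}\le C\|\nabla y\|\quad(n=3). \tag{2.6}
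$$
By (2.3) and Hölder's inequality, for $y,h\in X$,
$$
\begin{gathered}
\||y||w|\|\le Cm(y)\|w\|_1,\qquad \|B(y,h)\|+\|B(h,y)\|\le Cm(y)\|h\|_2,\\
|\partial_\nu y|_\Gamma+\|\nabla y\|_{L^3}\le CW(y).
\end{gathered}\tag{2.7}
$$

The energy identity $(F(y),y)=\|\nabla y\|^2$ implies $\|y\|_1^2\le C\Psi(y)$. Moreover $\|B(y,y)\|\le C\|y\|_1^{3/2}\|y\|_2^{1/2}$. Hence the functional in (2.2) is coercive and weakly lower semicontinuous on $X$, and solutions exist. Comparison with $0$ shows that every solution satisfies
$$
\|y\|_1\le C\|g\|. \tag{2.8}
$$
We call $y\in K$ *stationary* if $\Psi'(y)(z-y)\ge(g,z-y)$ for all $z\in K$. As $0$ is a Slater point, this means that, with $u=F(y)$ and some $\lambda\ge0$ which vanishes when $\|y\|_*<\epsilon$,
$$
\sigma(y,h)+(u,Ah+S(y,h))+\lambda(y,h)_*=(g,h),\qquad\forall\,h\in X. \tag{2.9}
$$

The first lemma isolates the wall term. The boundary integral in it is the one associated with the Stokes pressure in [15].

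**Lemma 2.1.** *Let $y,h\in X$ and $w\in H_0^1(D)^n$. Then*
$$
(Ay,w)=(\nabla y,\nabla w)-\int_\Gamma\partial_\nu y\cdot Pw, \tag{2.10}
$$
$$
|PS(y,h)|_\Gamma\le C\|\nabla y\|\|h\|_2, \tag{2.11}
$$
$$
|(\nabla y,\nabla S(y,h))|\le C\int_D|\nabla y|\big(|\nabla y||\nabla h|+|y||\nabla^2h|\big), \tag{2.12}
$$
$$
|(F(y),B(h,h))|\le C\big(|\partial_\nu y|_\Gamma+m(y)+m(y)^2\big)\|h\|_2^2. \tag{2.13}
$$

*Proof.* Integrate $(-\Delta y,Pw)$ by parts. The term $(\nabla y,\nabla^2\pi)$ vanishes because $y$ is an $H^1$-limit of solenoidal test fields. This gives (2.10).

We have $S(y,h)\in H_0^1$ and $\nabla\cdot S(y,h)=2\sum_{i,j}\partial_iy_j\,\partial_jh_i$. Thus (2.11) follows from (2.5) and $\|\nabla h\|_{L^{2n}}\le C\|h\|_2$.

In $(\nabla y,\nabla S(y,h))$, the only term with second derivatives of $y$ is $\sum_k(B(h,\partial_ky),\partial_ky)$, which is zero. This proves (2.12).

Finally, $\|B(h,h)\|_1\le C\|h\|_2^2$. Apply (2.10) to $(Ay,B(h,h))$. By (2.5) and (2.7), the remaining term $(B(y,y),PB(h,h))$ is bounded by $C\|\nabla y\|m(y)\|h\|_2^2$. This gives (2.13). □

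The next lemma uses an exact expansion of the cost, as in [2]. Its hypothesis concerns the wall shear stress in place of the co-state.

**Lemma 2.2.** *If $c_0>0$ is small enough, $y$ is stationary, $z\in K$, and $m(y),m(z),|\partial_\nu y|_\Gamma\le c_0$, then*
$$
\Psi(z)-(g,z)\ge\Psi(y)-(g,y)+c\|z-y\|_2^2 .
$$

*Proof.* Let $h=z-y$. Since $F$ is quadratic,
$$
\Psi(z)-\Psi(y)-\Psi'(y)h=\tfrac\sigma2\|h\|^2+\tfrac12\|F(z)-F(y)\|^2+(F(y),B(h,h)). \tag{2.14}
$$
Here $F(z)-F(y)=Ah+P(B(z,h)+B(h,y))$. By (2.4) and (2.7), the first two terms on the right sum to at least $c\|h\|_2^2$. By (2.13), the last is at most $Cc_0\|h\|_2^2$ in modulus. Since $\Psi'(y)h\ge(g,h)$, the lemma follows. □

The co-state equation in [6] contains the term $\lambda(u+y)$. We now use the sign of the corresponding term to obtain a bound which does not involve $\lambda$.

**Lemma 2.3.** *If $c_0$ is small enough and $y$ is stationary with $m(y)\le c_0$, then*
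$$
\|Ay\|\le\max\{\epsilon,\ (12\epsilon^2\|g\|)^{1/3}\}.
$$

*Proof.* Assume $\|Ay\|>\epsilon$ and let $u=F(y)$. By (2.4) and (2.7), $\|B(y,y)\|\le Cc_0\|Ay\|\le\frac12\|Ay\|$. Therefore
$$
\|u\|\le\tfrac32\|Ay\|,\qquad (Ay,u)\ge\tfrac12\|Ay\|^2 .
$$
All terms in (2.9) other than $(u,Ah)$ are continuous for $h\in V$. Hence $u\in V$, and (2.9) extends to $h\in V$. It follows that
$$
\tfrac12\|Ay\|^2\le(\nabla y,\nabla u)\le\epsilon\|\nabla u\|,\qquad\text{so}\qquad \|u\|\le3\|\nabla u\|. \tag{2.15}
$$
Take $h=u$ in (2.9). We have $(y,u)=\|\nabla y\|^2\ge0$, $(y,u)_*\ge0$ and $(u,B(y,u))=0$. Thus
$$
\|\nabla u\|^2\le\|g\|\|u\|+\|\nabla y\|\|u\|_{L^4}^2\le\|g\|\|u\|+Cc_0\|\nabla u\|^2 .
$$
For small $c_0$ this gives $\|\nabla u\|^2\le3\|g\|\|Ay\|$. By (2.15), $\|Ay\|^4\le12\epsilon^2\|g\|\|Ay\|$. □

We can now prove the main result of this section.

**Theorem 2.1.** *There is $\omega_0>0$, depending only on $\Omega$, with the following property. Let $\|y_0\|_{0,\Omega}\le R$ and $\omega=\omega(R)\le\omega_0$. Then (NCP) has exactly one solution. Its state $y$ and the optimal state $z$ of (OCP) satisfy, in the original variables,*
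$$
\|y-z\|_{1,\Omega}\le C\,d\,\omega .
$$
*If also $d\ell^{1/2}\le\omega_0$, then $y$ is the only stationary point of (NCP).*

*Proof.* Put $\tau=1+R/R_0$, so that $\|g\|\le\epsilon\tau$ and $\omega=\epsilon\tau^{1/6}$. By (2.6) and (2.8), any solution satisfies $m(y)\le C\epsilon\tau^{1/8}\le C\omega$. Lemma 2.3 then gives
$$
\|\nabla y\|_1\le C\epsilon\tau^{1/3},\qquad W(y)\le C\omega .
$$
For small $\omega_0$, Lemma 2.2 applies to any two solutions, so they coincide.

By (2.6), every element of $K$ satisfies $m\le Cd\ell^{1/2}$. If this number is small, Lemmas 2.3 and 2.2 show that every stationary point is a solution.

To estimate the error, we first note that
$$
\beta:=\||y||\nabla y|\|\le C\epsilon\omega. \tag{2.16}
$$
For $n=3$ this follows from $\beta\le\|y\|_{L^6}\|\nabla y\|_{L^3}$. For $n=2$,
$$
\beta\le\|y\|_{L^{16}}\|\nabla y\|_{L^{16/7}}\le C\epsilon\tau^{1/8}\,\|\nabla y\|^{7/8}\|\nabla y\|_1^{1/8}\le C\epsilon^2\tau^{1/8+1/24}=C\epsilon\omega .
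$$
Let $h=z-y$ and $w=S(y,h)$. The two variational inequalities give $\Psi_S'(z)h\le(g,h)\le\Psi'(y)h$. Hence
$$
c\|h\|_2^2\le(\Psi_S'(z)-\Psi_S'(y))h\le(\Psi'(y)-\Psi_S'(y))h=(B(y,y),Ah+Pw)+(Ay,w).
$$
The first term on the right is at most $C\beta\|h\|_2$. By (2.7) and (2.10)–(2.12), the second is at most $C(\beta+\epsilon W(y))\|h\|_2$. Therefore
$$
\|y-z\|_2\le C\epsilon\omega, \tag{2.17}
$$
and scaling back completes the proof. □

**Remark 2.1.** For mean-zero periodic flows, Lemma 2.2 holds without a wall term. So if $d\ell^{1/2}\le c$, the periodic problem has exactly one stationary point for *every* target. The nonuniqueness found below is thus caused by the wall.

## 3. Lower error estimates and nonuniqueness

In this section we construct targets which show that Theorem 2.1 is sharp. They combine a fixed interior flow with a thin boundary layer.

Place the origin at a point of $\partial\Omega$ where an interior ball $\mathcal O$ and an exterior ball $\mathcal O'$ touch. For every $\ell\le1$, $\mathcal O$ lies in $D$ and $\mathcal O'$ lies outside $D$. Extension by zero and Poincaré's inequality give
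$$
\|w\|_{H^1(\mathcal O)}\le C\|\nabla w\|,\qquad w\in H_0^1(D)^n. \tag{3.1}
$$

**Lemma 3.1.** *There is a solenoidal $\varphi\in C_c^\infty(\mathcal O)^n$, independent of $\ell$, with $\|\varphi\|_1=1$, such that $f=PB(\varphi,\varphi)$ satisfies $\|f\|_1\le C$ and $|f|_\Gamma\ge c$.*

*Proof.* The upper bound is (2.5). Let $G$ be the fundamental solution of the Laplacian with pole at the centre of $\mathcal O'$. The part of $\Gamma$ in a ball of radius $t$ has measure at most $Ct^{n-1}$. Summing over dyadic shells, we get $|\nabla G|_\Gamma\le C$.

The antisymmetric tensor $\Theta_{ij}=\delta_{j1}\partial_iG-\delta_{i1}\partial_jG$ satisfies $\partial_j\Theta_{ij}=\partial_i\partial_1G$ in $D$, with summation over repeated indices. Write $B(\varphi,\varphi)=f+\nabla\pi$. Since $f$ is orthogonal to gradients,
$$
I:=-\int_{\mathcal O}\varphi_i\varphi_j\,\partial_i\partial_j\partial_1G=(\nabla\pi,\nabla\partial_1G)=\int_\Gamma\partial_i\pi\,\Theta_{ij}\nu_j .
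$$
On $\Gamma$ we have $\nabla\pi=-f$. Hence $|I|\le C|f|_\Gamma$, and $I$ does not depend on $\ell$.

Choose $0\not\equiv\chi\in C_c^\infty(\mathcal O)$ supported where $\partial_1^3G$ has one strict sign. Let $\psi=t^{-1}\chi\sin(tx_2)$ and $\varphi=(\partial_2\psi)e_1-(\partial_1\psi)e_2$. As $t\to\infty$, we have $I\to-\frac12\int\chi^2\partial_1^3G\ne0$. Fix a large $t$ and normalize $\varphi$. □

**Lemma 3.2.** *There are constants $\Lambda_0\ge1$ and $c_1>0$ such that, for every $\Lambda\ge\Lambda_0$, some finite combination $v$ of eigenfunctions of $A$ satisfies*
$$
\|v\|\le\|\nabla v\|=1,\qquad \|Av\|\le\Lambda,\qquad \|A^2v\|\le\Lambda^3,\qquad (Av,B(\varphi,\varphi))\le-c_1\Lambda^{1/2}.
$$

*Proof.* Let $f_\Lambda$ be the projection of $f$ onto the eigenfunctions with eigenvalues at most $\Lambda^2$. Put $t=\|f-f_\Lambda\|$ and $\zeta=A^{-1}(f-f_\Lambda)$. Then $\|\nabla\zeta\|\le t/\Lambda$ and $\|\nabla\zeta\|_1\le Ct$. By (2.10),
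$$
t^2=(A\zeta,B(\varphi,\varphi))\le CW(\zeta)\le Ct\Lambda^{-1/2}.
$$
Since $f_\Lambda$ vanishes on $\Gamma$, Lemma 3.1 and (2.3) give
$$
c\le|f-f_\Lambda|_\Gamma^2\le Ct\|f-f_\Lambda\|_1\le C\Lambda^{-1/2}(1+\|\nabla f_\Lambda\|). \tag{3.2}
$$
So $\|\nabla f_\Lambda\|\ge c_1\Lambda^{1/2}$ for large $\Lambda$, while $\|f_\Lambda\|\le C$. Take $v=-f_\Lambda/\|\nabla f_\Lambda\|$. □

Let $E(R)$ be the supremum of $\|y-z\|_{1,\Omega}/d$ over all targets with $\|y_0\|_{0,\Omega}\le R$ and all optimal states $y$ of (NCP). As before, $z$ is the optimal state of (OCP).

**Theorem 3.1.** *There are $\epsilon_0,C_0>0$, depending only on $\Omega$, such that for $\epsilon\le\epsilon_0$ and $R\ge C_0R_0$,*
$$
c\min\{1,\omega(R)\}\le E(R)\le C\min\{1,\omega(R)\}.
$$

*Proof.* The upper bound follows from Theorem 2.1 and $E\le2$.

For the lower bound, suppose first that $\omega=\omega(R)\le\omega_1$, where $\omega_1\le\min\{1,\omega_0\}$ is chosen below. For $0<\theta\le\frac12$, set
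$$
z=\tfrac\epsilon4(\varphi+\theta v),\qquad g=\sigma z+A^2z .
$$
This makes sense because $A\varphi=-\Delta\varphi$ is a solenoidal test field. We have $\|z\|_*\le\epsilon/2$, so $z$ solves (OCP). Also $\|g\|\le C_1\epsilon\Lambda^3$. Define $\Lambda$ by $C_1\Lambda^3=R/R_0$. Then the target has norm at most $R$, and $\omega$ is comparable to $\epsilon\Lambda^{1/2}$. All constants are independent of $\theta$.

Let $y$ solve (NCP) and put $k=y-z$. By (2.17), $\|k\|_2\le C\epsilon\omega$. For small $\omega_1$ the constraint is therefore inactive at $y$. Testing both optimality conditions with $\varphi$ and subtracting, we find
$$
0=\sigma(k,\varphi)+(\nabla k,\nabla A\varphi)+(B(y,y),A\varphi+PS(y,\varphi))+(Ay,S(y,\varphi)).
$$
By (3.1), the first two terms are $O(\|\nabla k\|)$. By (3.1) and (2.16), the third is $O(\epsilon^2)$. Applying (2.10), (2.12) and (3.1) to the last one, we obtain
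$$
\Big|\int_\Gamma\partial_\nu y\cdot PS(y,\varphi)\Big|\le C\|\nabla k\|+C\epsilon^2. \tag{3.3}
$$

Write $y=\frac\epsilon4\varphi+y'$, where $y'=\frac{\epsilon\theta}4v+k$. Then $PS(y,\varphi)=\frac\epsilon2f+PS(y',\varphi)$. By (2.10) and Lemma 3.2,
$$
\int_\Gamma\partial_\nu y\cdot f=(\nabla y,\nabla B(\varphi,\varphi))-(Ay,f)\ge\tfrac{c_1}4\epsilon\theta\Lambda^{1/2}-C\epsilon .
$$
By (2.7) and (2.11),
$$
|\partial_\nu y|_\Gamma\le C\epsilon(\theta\Lambda^{1/2}+1),\qquad |PS(y',\varphi)|_\Gamma\le C\epsilon(\theta+\omega).
$$
Inserting these bounds in (3.3) gives
$$
C\|\nabla k\|\ge\epsilon^2\Big[\big(\tfrac{c_1}8-C(\theta+\omega)\big)\theta\Lambda^{1/2}-C\Big].
$$
Fix $\theta$ and $\omega_1$ small. Then take $C_0$ large, which makes $\Lambda$ large. We obtain $\|\nabla k\|\ge c\epsilon\omega$, that is, $E(R)\ge c\omega$.

Finally, choose $\epsilon_0$ with $\epsilon_0(1+C_0)^{1/6}\le\omega_1$. If $\omega(R)>\omega_1$, then $\omega(R')=\omega_1$ for some $R'\in[C_0R_0,R]$. Hence $E(R)\ge E(R')\ge c\omega_1$. □

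The last step of the next proof is a localized form of the convexity arguments for Chebyshev sets [3, 14], which were brought into optimal control in [7]. The localization keeps $u_0=0$ and bounds the target.

**Theorem 3.2.** *Let $\epsilon\le1$. There is a target with $\|y_0\|_{0,\Omega}\le CR_0\epsilon^{-6}$ for which (NCP) has at least two solutions. If $\epsilon\le\omega_0/2$, there is no such target with $\|y_0\|_{0,\Omega}\le cR_0\epsilon^{-6}$.*

*Proof.* The second statement follows from Theorem 2.1. We prove the first in two steps.

*Step 1: an interior stationary point which is not a minimizer.* Let $a=\epsilon/2$ and $\Lambda=La^{-2}$, with $L\ge\Lambda_0$ chosen below, and take $v$ from Lemma 3.2. The Galerkin method gives $\bar y\in X$ with
$$
F(\bar y)+\bar y=aAv .
$$
Testing with $\bar y$ gives $\|\bar y\|_1\le a$, so $\bar y$ is interior to $K$. From $\|A\bar y\|\le a\Lambda+a+Ca^{3/2}\|\bar y\|_2^{1/2}$ we get $\|\bar y\|_2\le Ca\Lambda$. Thus $\bar u=F(\bar y)=aAv-\bar y$ belongs to $X$, and
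$$
\|\bar u\|_2\le Ca\Lambda^3,\qquad (\bar u,B(\varphi,\varphi))\le-c_1L^{1/2}+C .
$$
In the second derivative
$$
\Psi''(\bar y)(\varphi,\varphi)=\sigma\|\varphi\|^2+\|A\varphi+PS(\bar y,\varphi)\|^2+2(\bar u,B(\varphi,\varphi)),
$$
the first two terms are bounded independently of $L$. Fix $L$ so that the sum is negative. Then $\bar y$ does not solve (2.2) for any $g$.

Integration by parts gives $\Psi'(\bar y)h=(\bar g,h)$, where
$$
\bar g=\sigma\bar y+A\bar u+P\Big(\sum_j\bar u_j\nabla\bar y_j-B(\bar y,\bar u)\Big),\qquad \|\bar g\|\le C\epsilon^{-5}.
$$
For $y\in K$ and $k=y-\bar y$, identity (2.14) yields
$$
\Psi(y)-\Psi(\bar y)-(\bar g,k)\ge(\bar u,B(k,k))\ge-(\rho-1)\|k\|, \tag{3.4}
$$
with $\rho=1+C\epsilon\|\bar u\|_{L^\infty}\le C\epsilon^{-4}$.

*Step 2: a target with two solutions.* Define
$$
\Phi(g)=\min_{y\in K}\big[\Psi(y)-(g,y-\bar y)\big].
$$
This is an infimum of continuous affine functions, so it is weakly upper semicontinuous. It attains its maximum over the ball $\mathcal B=\{g\in H:\|g-\bar g\|\le\rho\}$ at some $g$.

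Suppose that (2.2) has only one solution $y$ for this $g$. By Step 1, $k=y-\bar y\ne0$. Let $g'=\bar g-\rho k/\|k\|$ and $g_t=g+t(g'-g)\in\mathcal B$ for $0<t\le1$, and let $y_t$ be a solution for $g_t$. Then
$$
\Phi(g)\ge\Phi(g_t)\ge\Phi(g)-t(g'-g,y_t-\bar y),
$$
so $(g'-g,y_t-\bar y)\ge0$. The $y_t$ are bounded in $X$, and every weak limit point as $t\to0$ is a solution for $g$. Hence $y_t\rightharpoonup y$, and we conclude that $(\bar g-g,k)\ge\rho\|k\|$.

On the other hand, $y$ is a minimizer and $\bar y\in K$. With (3.4), this gives
$$
0\ge\Psi(y)-\Psi(\bar y)-(\bar g,k)+(\bar g-g,k)\ge\|k\|,
$$
a contradiction. So there are at least two solutions for $g$. Since $\|g\|\le C\epsilon^{-5}$, the target has norm at most $CR_0\epsilon^{-6}$. □

## 4. Spectral approximation

In this section we determine the polynomial degree at which the nonuniqueness appears in the discrete problem. Let $\Omega=(-1,1)^2$ and $N\ge4$. Constants may now depend on $\alpha$, so we work without rescaling: $\ell=1$, $\epsilon=d$, $\sigma=1/\alpha$.

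As in [6], $Q_N$ denotes the polynomials of degree at most $N$ in each variable. Velocities lie in $(Q_N\cap H_0^1)^2$, pressures in $Q_{N-2}\cap L_0^2$, and controls in $Q_N^2$. The convection term is taken in the skew-symmetric form
$$
\tilde B(v,w)=(v\cdot\nabla)w+\tfrac12(\nabla\cdot v)w .
$$
Let $V_N$ consist of the discrete velocities whose divergence is orthogonal to $Q_{N-2}$. Let $P_N$ be the $L^2$ projection onto $V_N$. Define $A_N:V_N\to V_N$ by $(A_Ny,w)=(\nabla y,\nabla w)$, and write $[y]=\|A_Ny\|$. Eliminating the control, we obtain problem $(\mathrm{NCP})_N$. It is (2.2) with $X$ replaced by $V_N$, with $g=\sigma P_Ny_0$, and with $F$ replaced by
$$
F_N(y)=A_Ny+P_N\tilde B(y,y).
$$

We use the following standard facts [4, 5]; for the last one see also [6, Lemma 2.3].

* For $p\in Q_N$, $\|\nabla p\|\le CN^2\|p\|$ and $\|p\|_{L^4}\le CN\|p\|$.
* For $w\in H^1$ there is $p\in Q_N$ with $N\|w-p\|+\|p\|_1\le C\|w\|_1$. The same holds in one variable.
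* For $\pi\in H^2$ there is $\pi_N\in Q_{N-2}$ with $\|\pi-\pi_N\|_1\le CN^{-1}\|\pi\|_2$.
* The exact and discrete Stokes velocities with force $u\in L^2$ differ by at most $CN^{-1}\|u\|$ in $H^1$.

**Lemma 4.1.** *Let $w\in H_0^1(\Omega)^2$. For $j=1,2,4,8,\dots$ there is $w_j\in V\cap Q_j^2$ with*
$$
\|Pw-w_j\|\le Cj^{-1}\|w\|_1,\qquad \|\nabla w_j\|\le Cj\|w\|_1 .
$$

*Proof.* Take $w_1=w_2=0$ and let $j\ge4$. In one variable, let $T$ be the $H_0^1$-orthogonal projection onto the polynomials of degree at most $j$ in $H_0^2(-1,1)$. We claim that, for $\chi\in H^2\cap H_0^1$,
$$
\|(\chi-T\chi)'\|+j\|\chi-T\chi\|\le Cj^{-1}\|\chi''\|. \tag{4.1}
$$
Choose $p$ of degree at most $j-1$ with $j\|\chi'-p\|+\|p\|_1\le C\|\chi''\|$. Remove its endpoint values using $L_i'/L_i'(1)$, $i=j-1,j$, where $L_i$ is the Legendre polynomial. These two functions have $L^2$-norm $O(1/j)$. The mean of the result is $O(\|\chi''\|/j)$; remove it with a multiple of $1-x^2$. Integration gives the $H^1$ bound in (4.1), and duality gives the $L^2$ bound.

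Now $Pw=\operatorname{curl}\psi$ with $\psi\in H^2\cap H_0^1$ and $\|\psi\|_2\le C\|w\|_1$. Let $\psi^j$ be the part of the double sine series of $\psi$ with both indices at most $j$. Then
$$
\|\nabla(\psi-\psi^j)\|\le Cj^{-1}\|\psi\|_2,\qquad \|\psi^j\|_s\le Cj^{s-2}\|\psi\|_2\quad(s=2,3,4).
$$
Let $E_i$ denote $I-T$ acting in $x_i$, so that $I-T\otimes T=E_1+E_2-E_1E_2$. By (4.1),
$$
\|\nabla(\psi^j-(T\otimes T)\psi^j)\|\le C\sum_{s=2}^4j^{1-s}\|\psi^j\|_s\le Cj^{-1}\|\psi\|_2 .
$$
Thus $w_j=\operatorname{curl}(T\otimes T)\psi^j$ satisfies the first bound. The inverse inequality gives $\|\nabla(w_{2j}-w_j)\|\le Cj\|w\|_1$, and summation gives the second. □

**Lemma 4.2.** *Let $y,h\in V_N$, $w\in H_0^1(\Omega)^2$ and $W_N(y)=(\|\nabla y\|[y])^{1/2}$. Then*
$$
[y]\le CN^2\|\nabla y\|,\qquad \|\tilde B(y,h)\|+\|\tilde B(h,y)\|\le C\|\nabla y\|[h], \tag{4.2}
$$
$$
|(A_Ny,w)|\le CW_N(y)\|w\|_1,\qquad \|Pw-P_Nw\|\le CN^{-1}\|w\|_1, \tag{4.3}
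$$
$$
|(F_N(y),\tilde B(h,h))|\le C\big(W_N(y)+W_N(y)^2\big)[h]^2. \tag{4.4}
$$

*Proof.* The first bound in (4.2) is the inverse inequality. Let $\hat h=A^{-1}PA_Nh$. Then $\|\hat h\|_2\le C[h]$ and $\|h-\hat h\|_1\le CN^{-1}[h]$. Approximating $\nabla\hat h\in H^1$ by a polynomial $p$ as above, we get
$$
\|\nabla h\|_{L^4}\le CN\|\nabla h-p\|+\|p\|_{L^4}\le C[h].
$$
Hence also $\|h\|_{L^\infty}\le C[h]$. This proves (4.2), and it also gives
$$
\|\tilde B(h,h)-B(\hat h,\hat h)\|\le CN^{-1}[h]^2. \tag{4.5}
$$

Write $w=Pw+\nabla\pi$. The space $V_N$ is orthogonal to $\nabla Q_{N-2}$, and contains $w_j$ for $j\le N$. Therefore
$$
(A_Ny,w)=(\nabla y,\nabla w_j)+(A_Ny,Pw-w_j)+(A_Ny,\nabla(\pi-\pi_N)).
$$
The right side is at most $C(j\|\nabla y\|+j^{-1}[y])\|w\|_1$ in modulus. By (4.2), for $y\ne0$ we can choose $j\le N$ comparable to $([y]/\|\nabla y\|)^{1/2}$. This proves the first bound in (4.3). The second follows from
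$$
\|Pw-P_Nw\|\le\|Pw-w_j\|+\|\nabla(\pi-\pi_N)\|
$$
with $j$ comparable to $N$.

For (4.4), apply (4.3) with $w=B(\hat h,\hat h)$. Then use (4.5), together with $N^{-1}[y]\le CW_N(y)$ and $\|\tilde B(y,y)\|\le CW_N(y)^2$. □

**Theorem 4.1.** *Fix $\alpha>0$. There are $d_0,c,C>0$ such that the following hold for $d\le d_0$ and $N\ge4$.*

*(a) If $N\le c/d$, or if $\|y_0\|_{0,\Omega}\le cd^{-5}$, then $(\mathrm{NCP})_N$ has exactly one stationary point, which is its solution.*

*(b) If $N\ge C/d$, then $(\mathrm{NCP})_N$ has at least two solutions for some target with $\|y_0\|_{0,\Omega}\le Cd^{-5}$.*

*Proof.* (a) Identity (2.14) holds with $F_N$ and $\tilde B$. By (4.2) and (4.4), the proof of Lemma 2.2 shows that a stationary point with $W_N(y)\le c$ is the unique solution. If $N\le c/d$, this condition holds for every admissible $y$, since $W_N(y)\le CdN$.

The proof of Lemma 2.3 uses only the following facts, all valid for $u=F_N(y)$ and small $d$:
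$$
\begin{gathered}
\|\tilde B(y,y)\|\le\tfrac12[y],\qquad (y,u)=\|\nabla y\|^2,\\
(u,\tilde B(y,u))=0,\qquad |(u,\tilde B(u,y))|\le Cd\|u\|_1^2 .
\end{gathered}
$$
So every stationary point satisfies $W_N(y)\le C(d+(d^5\|g\|)^{1/6})$, which settles the other case.

(b) Let $w=B(\varphi,\varphi)$, and let $f_\Lambda$ be the projection of $w$ onto the eigenfunctions of $A_N$ with eigenvalues at most $\Lambda^2$. Apply (4.3) to $A_N^{-1}(P_Nw-f_\Lambda)$. As in Lemma 3.2, this gives $\|P_Nw-f_\Lambda\|\le C\Lambda^{-1/2}$. By the second bound in (4.3), $\|f-f_\Lambda\|\le C\Lambda^{-1/2}$ whenever $\Lambda\le N^2$. Hence (3.2) holds, and Lemma 3.2 is valid for $A_N$ in the range $\Lambda_0\le\Lambda\le N^2$.

Take $a=d/2$ and $\Lambda=La^{-2}$, and assume $N\ge2L/d$, so that $\Lambda\le N^2$. Brouwer's theorem gives $\bar y\in V_N$ with $F_N(\bar y)+\bar y=aA_Nv$. Put $\bar u=F_N(\bar y)$. Using (4.2), we find as before
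$$
\|\bar y\|_1\le a,\qquad \|\bar u\|\le Ca\Lambda,\qquad [\bar u]\le Ca\Lambda^3,\qquad (\bar u,w)\le-c_1L^{1/2}+C .
$$
Let $\varphi_N$ be the discrete Stokes velocity with force $A\varphi$. Then $[\varphi_N]\le C$, and the argument for (4.5) gives $\|\tilde B(\varphi_N,\varphi_N)-w\|\le C/N$. Therefore
$$
(\bar u,\tilde B(\varphi_N,\varphi_N))\le-c_1L^{1/2}+C+CL/(dN).
$$
The last term is bounded independently of $L$. For a fixed large $L$, the second derivative of the discrete cost at $\bar y$ in the direction $\varphi_N$ is thus negative.

Since $(\tilde B(h,y),u)=\frac12(B(h,y),u)-\frac12(B(h,u),y)$ for discrete velocities, and $\|\bar u\|_{W^{1,4}}\le C[\bar u]$, the gradient $\bar g\in V_N$ of the discrete functional at $\bar y$ satisfies $\|\bar g\|\le Cd^{-5}$. Estimate (3.4) also holds with $\tilde B$. Step 2 of the proof of Theorem 3.2, with $H$ replaced by $V_N$, completes the proof. □

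## 5. Conclusions and future works

For zero reference control and small $\epsilon$, we have found the exact order of the worst-case error made by the Stokes model under an $H^1$-norm state constraint, over targets of norm at most $R\ge C_0R_0$. It is governed by $\omega(R)$ and not by the Reynolds number alone. When $\omega(R)$ is small, the problem of [6] is an accurate model of a uniquely solvable nonlinear problem. When $\omega(R)$ is large, accuracy and uniqueness both fail for some targets. On the square, with $\alpha$ fixed and $d$ small, the spectral method shows the nonuniqueness only once $N$ is of order $1/d$.

We have not treated a general reference control, the dependence of Theorem 4.1 on $\alpha$, or the three-dimensional spectral method. Explicit constants in Lemma 2.2 would turn it into a computable test of global optimality.

## References

[1] F. Abergel and R. Temam, *On some control problems in fluid mechanics*, Theoret. Comput. Fluid Dynam., 1 (1990), pp. 303–325.

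[2] A. Ahmad Ali, K. Deckelnick and M. Hinze, *Global minima for semilinear optimal control problems*, Comput. Optim. Appl., 65 (2016), pp. 261–288.

[3] E. Asplund, *Čebyšev sets in Hilbert space*, Trans. Amer. Math. Soc., 144 (1969), pp. 235–240.

[4] C. Bernardi and Y. Maday, *Spectral methods*, in Handbook of Numerical Analysis, Vol. V, North-Holland, Amsterdam, 1997.

[5] C. Canuto, M. Y. Hussaini, A. Quarteroni and T. A. Zang, Spectral Methods: Fundamentals in Single Domains, Springer-Verlag, Berlin, 2006.

[6] Y. Chen and F. Huang, *Spectral method approximation of flow optimal control problems with $H^1$-norm state constraint*, Numer. Math. Theor. Meth. Appl., 10 (2017), pp. 614–638.

[7] C. Christof and D. Hafemeyer, *On the nonuniqueness and instability of solutions of tracking-type optimal control problems*, arXiv:2007.08250.

[8] M. Dauge, *Stationary Stokes and Navier–Stokes systems on two- or three-dimensional domains with corners. Part I*, SIAM J. Math. Anal., 20 (1989), pp. 74–97.

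[9] J. C. De Los Reyes and R. Griesse, *State-constrained optimal control of the three-dimensional stationary Navier–Stokes equations*, J. Math. Anal. Appl., 343 (2008), pp. 257–272.

[10] J. C. De Los Reyes, C. Meyer and B. Vexler, *Finite element error analysis for state-constrained optimal control of the Stokes equations*, Control Cybernet., 37 (2008), pp. 251–284.

[11] A. V. Fursikov, Optimal Control of Distributed Systems. Theory and Applications, Amer. Math. Soc., Providence, 2000.

[12] L. Ge, H. Niu and J. Zhou, *Convergence analysis and error estimate for distributed optimal control problems governed by Stokes equations with velocity-constraint*, Adv. Appl. Math. Mech., 14 (2022), pp. 33–55.

[13] R. B. Kellogg and J. E. Osborn, *A regularity result for the Stokes problem in a convex polygon*, J. Funct. Anal., 21 (1976), pp. 397–431.

[14] V. Klee, *Convexity of Chebyshev sets*, Math. Ann., 142 (1961), pp. 292–304.

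[15] J.-G. Liu, J. Liu and R. L. Pego, *Stability and convergence of efficient Navier–Stokes solvers via a commutator estimate*, Comm. Pure Appl. Math., 60 (2007), pp. 1443–1487.

[16] J. Málek and T. Roubíček, *Optimization of steady flows for incompressible viscous fluids*, in Applied Nonlinear Analysis, Kluwer/Plenum, New York, 1999, pp. 355–372.

[17] D. Pighin, *Nonuniqueness of minimizers for semilinear optimal control problems*, arXiv:2002.04485.

[18] B. T. Polyak, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., 9 (2001), pp. 159–168.

[19] R. Temam, Navier–Stokes Equations: Theory and Numerical Analysis, North-Holland, Amsterdam, 1977.
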